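# The Price of Least Squares: Regret Bounds and Oracle Separations for Stochastic Contextual MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic contextual MDPs whose function classes are accessed only through an offline least square regression oracle. In this model, $\sqrt T$ regret was known only under minimum reachability. Later works removed that assumption by switching to a log-loss oracle. We remove it without switching, and obtain regret $\widetilde O(H|S|\sqrt{|A|T\log(|\mathcal G||\mathcal P|/\delta)})$. Here $\mathcal G$ and $\mathcal P$ are the reward and dynamics classes, $S$ and $A$ the states and actions, $H$ the horizon and $T$ the number of episodes. A polynomial-time variant loses a factor of $\sqrt{|S|}$.

Our main result is that least squares is inherently a weaker oracle than log loss. An algorithm that fits the observed samples, with arbitrary adaptive weights and super-polynomially many calls, has regret $\widetilde\Omega(H|S|\sqrt{|A|T\log|\mathcal P|})$. This matches our upper bound, and exceeds the regret attainable with log loss by a factor of $\sqrt{|S|}$. A gap of $|S|^{1/4}$ remains even if the algorithm may invent its own samples and labels. Lastly, we show that no efficient reduction to least squares attains first-order regret in contextual bandits.

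## 1 Introduction

A Markov decision process (MDP) describes an agent acting in one fixed environment. An agent that serves many users meets a different environment in each episode, and observes side information about it, called the *context*. A contextual MDP (CMDP) maps each context to an MDP over a small state space (Hallak et al. 2015). Contexts rarely repeat, so the agent must generalize between them.

Levy and Mansour (2023) proposed to obtain this generalization from a least square regression (LSR) oracle, for both the rewards and the dynamics. They assume that every policy reaches every state with probability at least $p_{min}$, and prove regret
$$\widetilde O\Big((H+1/p_{min})\,H|S|^{3/2}\sqrt{|A|T\log(\max\{|\mathcal G|,|\mathcal P|\}/\delta)}\Big).$$
Without the assumption they sketch a $T^{3/4}$ bound. They ask for the right dependence on $|S|$, $H$ and $p_{min}$.

The works that followed fit the dynamics by log loss, and recently reached the minimax rate $\widetilde\Theta(H\sqrt{|S||A|T\log|\mathcal P|})$ for the dynamics term (Levy et al. 2026b). Was the change of oracle necessary? One might expect that it was not, since likelihoods are routinely maximized by iteratively reweighted least squares. We show that it was unnecessary for $\sqrt T$ regret, and necessary for the minimax rate.

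**Our contributions.**

1. We give an algorithm that makes $2T$ unweighted LSR calls, needs no reachability, and has regret $\widetilde O(H|S|\sqrt{|A|T\log(|\mathcal G||\mathcal P|/\delta)})$. Its planning step is exponential in $|S||A|$. A polynomial-time variant attains the bound of Levy and Mansour with the factor $H+1/p_{min}$ deleted (Theorem 3.5).
2. We prove a matching lower bound for all algorithms that call an exact LSR oracle on reweighted observed samples. The weights may depend on everything observed, including the labels. For these algorithms, this answers the question of Levy and Mansour up to logarithmic factors (Theorem 4.1(a)).
3. We prove a lower bound of $\widetilde\Omega(H|S|^{3/4}\sqrt{|A|T\log|\mathcal P|})$ for arbitrary queries. Hence no efficient reduction to least squares is minimax optimal (Theorem 4.1(b)).
4. With the same technique we rule out first-order regret in two-armed contextual bandits, again for arbitrary queries (Theorem 5.1).

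### 1.1 Related Work

**Contextual Reinforcement Learning.** Levy and Mansour (2022) reduce CMDPs to supervised learning and obtain sample complexity bounds. Without reachability, $\sqrt T$ regret was obtained by Levy et al. (2024) under bounded Eluder dimension, and in general by Qian et al. (2024) and Levy et al. (2026a). The best known bound is
$$\widetilde O\big(H\sqrt{|S||A|T\log|\mathcal P|}+\sqrt{H|S||A|T\log|\mathcal F|}\big),$$
due to Levy et al. (2026b). These regret bounds all rely on a Hellinger guarantee for the dynamics, as does the work of Hu et al. (2026). Least squares does not give such a guarantee at the required rate.

**Contextual Bandits.** With a single state, an offline LSR oracle gives the minimax rate (Simchi-Levi and Xu 2022; Xu and Zeevi 2020). Foster and Krishnamurthy (2021) obtain first-order bounds by log loss, and show that the plug-in least squares predictor fails to give them. That result concerns one estimator. Ours covers every reduction.

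**Limits of oracles.** We follow Hazan and Koren (2016) in hiding the class behind an optimization oracle. Rajaraman et al. (2023) and Foster et al. (2024) prove limits for oracles that only promise a small error. Our oracle returns an exact minimizer. Golowich et al. (2024) separate exploration from regression in block MDPs under a cryptographic assumption.

**Ideas we use.** Recomputing past policies at the current context is due to Xu and Zeevi (2020) and Levy and Mansour (2023). Evaluating them in the latest estimated model is due to Levy et al. (2026a). Lemma A.1 is a variant of Lemma 4.3 of Levy et al. (2026b). Penalized optimism appears, for example, in Liu et al. (2023), and the elliptical potential argument is standard (Abbasi-Yadkori et al. 2011).

**Paper organization.** Section 2 defines the model. Sections 3 and 4 present the upper and lower bounds, Section 5 treats contextual bandits, and Section 6 discusses what remains open. All proofs appear in the appendices.

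## 2 Preliminaries and Notations

**Markov Decision Process.** The states are partitioned into layers $S_0=\{s_0\},S_1,\dots,S_H=\{s_H\}$, and transitions lead from each layer to the next. Thus $|S|$ counts all layers. Rewards lie in $[0,1]$, and the episode ends at $s_H$. We write $z=(s,a)$, and $z_h$ for the pair played at step $h$.

**Policies and occupancy measures.** A policy is a map $\pi:S\to A$. Its value in an MDP $M$ is $V^\pi_M(s)\in[0,H]$, and $V^\pi_M=V^\pi_M(s_0)$. The probability that it plays $z$ under dynamics $P$ is $q(z|\pi,P)$.

**Contextual MDP.** Each context $c$ in a finite set $\mathcal C$ defines an MDP $\mathcal M(c)$ with dynamics $P^c_\star$ and mean rewards $f_\star(c,\cdot)$. In episode $t$ the agent observes an i.i.d. context $c_t$, chooses a policy $\pi_t(c_t)$, and observes its trajectory.

**Function approximation.** There are finite classes $\mathcal F\ni f_\star$ and $\mathcal P\ni P_\star$, where members of $\mathcal F$ take values in $[0,1]$. If the rewards of each state come from a base class $\mathcal G$, then $\mathcal F=\mathcal G^S$. Every $P\in\mathcal P$ is layered for every context, with start state $s_0$ and final state $s_H$. The partition may depend on $P$ and $c$.

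**Offline least square regression oracle.** A query is a finite list of points $v_i$, real labels $y_i$ and weights $w_i\ge0$. The oracle returns a function $f$ in the class that minimizes $\sum_iw_i(f(v_i)-y_i)^2$. Ties are broken by a fixed order on the class. For the dynamics, a point is a tuple $(c,s,a,s')$.

**Oracle algorithms.** An *oracle algorithm* learns about the classes only through such queries. It receives the complete table of each returned function, and its other computation is unlimited. It is *faithful* if every point and label that it submits for the dynamics is an observed sample
$$\big((c_t,s^t_h,a^t_h,s'),\ \mathbb I[s'=s^t_{h+1}]\big),\qquad s'\in S.$$
The weights are unrestricted. This covers the algorithms of Levy and Mansour (2023), as well as subsampling, layerwise fitting, importance weighting and variance weighting.

**Learning goal.** With $V^\star$ denoting the optimal value,
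$$\mathrm{Regret}_T=\sum_{t=1}^T\Big(V^\star_{\mathcal M(c_t)}-V^{\pi_t(c_t)}_{\mathcal M(c_t)}\Big).$$

**Distances.** TV denotes total variation distance. For nonnegative measures on a finite set, $D^2(\nu,\mu)=\sum_x(\sqrt{\nu(x)}-\sqrt{\mu(x)})^2$.

## 3 Unknown Context-Dependent Dynamics without Reachability

All objects in this section are computed separately for each context. We omit the context from the notation.

**Algorithm outline.** Let $\widehat M_t=(\hat f_t,\widehat P_t)$ be the least square fit to the first $t-1$ episodes. For a bonus vector $b\in[0,1]^{S\times A}$, define the clipped optimistic values by $\widetilde V(s_H)=0$ and
$$\widetilde Q(z)=\min\Big\{H,\ \hat f_t(z)+Hb(z)+\sum_{s'}\widehat P_t(s'|z)\widetilde V(s')\Big\},\qquad \widetilde V(s)=\max_a\widetilde Q(s,a).$$
Let $U_t(b)=\widetilde V(s_0)$. Define the *exposure* of a policy to $b$ as
$$g(\pi,P,b)=\mathbb E_{\pi,P}\Big[\min\Big\{1,\sum_hb(z_h)\Big\}\Big].$$
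The algorithm chooses its own bonus vector, and pays a penalty for the exposure of the past policies. We consider two penalties:
$$\text{joint: }\ \psi_t(P,b)=\sum_{i<t}g(\pi_i,P,b)^2,\qquad\quad \text{pairwise: }\ \psi_t(P,b)=\max_z\sum_{i<t}\big(q(z|\pi_i,P)\,b(z)\big)^2.$$

Let $J=\lceil\log_2(HT)\rceil$ and $B=\{1,\frac12,\dots,2^{-J}\}^{S\times A}$. Set $d=|S||A|(J+1)\log(1+T)$ for the joint penalty, and $d=|S|^2|A|\log(1+T)$ for the pairwise one. Finally, set
$$\beta=|S|\log(3|\mathcal P|/\delta)+\log(3|\mathcal F|/\delta),\qquad\lambda=\sqrt{T\beta/d}.$$

> **Algorithm 1: Regret Minimization with Least Squares (RM-LS)**
>
> For $t=1,\dots,T$:
>
> 1. Compute $\hat f_t$ and $\widehat P_t$ by unweighted LSR calls on all observed samples.
> 2. Observe $c_t$.
> 3. For $i=1,\dots,t$, compute at the context $c_t$
> $$b_i\in\arg\max_{b\in B}\Big\{\frac{U_i(b)}H-\frac{\psi_i(\widehat P_i,b)}\lambda\Big\},$$
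> and let $\pi_i$ be greedy for the optimistic values of $\widehat M_i$ with bonus $b_i$. Break all ties by a fixed rule.
> 4. Play $\pi_t$.

With the joint penalty, step 3 enumerates $B$. With the pairwise penalty it takes polynomial time. Indeed, that penalty has at most $|S||A|(J+1)$ possible values, and $U_i$ is monotone. It therefore suffices to try, for each value, the coordinatewise largest $b$ whose penalty does not exceed it.

**Analysis outline.** Define the error of the estimate at a pair by
$$\Delta_t(z)=\min\Big\{1,\ \mathrm{TV}\big(\widehat P_t(\cdot|z),P_\star(\cdot|z)\big)+|\hat f_t(z)-f_\star(z)|/H\Big\}.$$
Let $b^\star_t$ be the smallest vector in $B$ with $b_t^\star\ge\Delta_t$, and let
$$E_t=\sum_{i<t}g(\pi_i,P_\star,b^\star_t)^2.$$
The analysis has four steps. Only the first is probabilistic, and the other three hold for each context.

**Step 1:** bound the error in expectation over the context.

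**Lemma 3.1.** With probability at least $1-2\delta/3$, $\mathbb E_c[E_t]\le123\beta$ for all $t\le T$.

**Step 2:** compare the true, estimated and optimistic models.

**Lemma 3.2.** For every policy $\pi$ and bonus vector $b$:

1. $|V^\pi_{\widehat M_t}-V^\pi_{\mathcal M}|\le2H\,g(\pi,P_\star,b^\star_t)$.
2. $|g(\pi,\widehat P_t,b)-g(\pi,P_\star,b)|\le2g(\pi,P_\star,b^\star_t)$.
3. $V^\star_{\mathcal M}\le U_t(b^\star_t)$.
4. $U_t(b_t)\le V^{\pi_t}_{\widehat M_t}+2H\,g(\pi_t,\widehat P_t,b_t)$.

**Step 3:** bound the regret of one round, using only the true dynamics.

**Lemma 3.3.** For either penalty,
$$\frac{V^\star_{\mathcal M}-V^{\pi_t}_{\mathcal M}}H\le2g(\pi_t,P_\star,b_t)-\frac{\psi_t(P_\star,b_t)}{2\lambda}+6g(\pi_t,P_\star,b^\star_t)+\frac{13E_t}\lambda.$$

**Step 4:** bound the cumulative exposure by a potential argument.

**Lemma 3.4.** For either penalty, any $b'_1,\dots,b'_T\in B$ and any $\kappa>0$,
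$$\sum_{t=1}^Tg(\pi_t,P_\star,b'_t)\le\frac{\kappa d}4+\frac1\kappa\sum_{t=1}^T\big(2+\psi_t(P_\star,b'_t)\big).$$

Together these steps give the following.

**Theorem 3.5 (regret bound).** With probability at least $1-\delta$, RM-LS has regret $O(H\sqrt{dT\beta})$. In particular, for $\mathcal F=\mathcal G^S$,
$$\mathrm{Regret}_T=\begin{cases}\widetilde O\big(H|S|\sqrt{|A|T\log(|\mathcal G||\mathcal P|/\delta)}\big)&\text{with the joint penalty,}\\[3pt]\widetilde O\big(H|S|^{3/2}\sqrt{|A|T\log(|\mathcal G||\mathcal P|/\delta)}\big)&\text{with the pairwise penalty.}\end{cases}$$

### 3.1 Main Technical Challenges and Our Technique

Earlier bonuses are inversely proportional to the counterfactual count $\sum_{i<t}q(z|\pi_i,\widehat P_t)$. A Hellinger guarantee makes large counts correct up to a constant factor. Least squares controls only additive errors, so the estimate can report about $\sqrt t$ visits to a pair that was never visited.

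We therefore sum the *squares* of the visiting probabilities. The square root of such a sum is a Euclidean norm, and its error is at most $2\sqrt{E_t}$.

A second difficulty is that $E_t$ is small only on average over contexts, so no small confidence radius is valid for all of them. With a penalty in place of a radius, the regret bound of each context is linear in $E_t$, and we can take expectations.

## 4 Lower Bound

**Theorem 4.1 (lower bound for LSR oracles).** Let $|A|\ge2$, $|S|\ge\max\{4H,2^{15}\}$, $H\ge2\log_2|S|$, $k\ge1$ and $T\ge|S|^2|A|k$. Consider any oracle algorithm that makes at most $e^k/100$ calls. There is a CMDP with known rewards and a realizable class with $\log|\mathcal P|=O(k\log^3T)$ on which its expected regret is

- **(a)** $\Omega\big(H|S|\sqrt{|A|Tk}\big)$, if the algorithm is faithful;
- **(b)** $\Omega\big(H|S|^{3/4}\sqrt{|A|Tk}\big)$, in general.

For example, $k=\log^2T$ allows super-polynomially many calls. On the same instances, the algorithm of Levy et al. (2026b) has regret $\widetilde O(H\sqrt{|S||A|Tk})$ with $T$ calls to a log-loss oracle.

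*Proof idea.* We hide the true dynamics among random decoys, and show that the oracle is unlikely ever to return it. The data favor the truth strongly in likelihood. However, the expectation of a least squares objective depends only on the first two moments of each transition probability. We arrange that decoys can match these moments by a small deviation from their own distribution.

**Step 1: hiding a function among decoys.** Consider functions that are tables of *rows*, indexed by a finite set $I$, with each row in a finite set $\Omega$. Every observation is a sample from one row. Draw the rows of the truth i.i.d. from $\mu$, and independently draw the rows of $n$ decoys i.i.d. from $\bar\mu$. The class consists of the decoys followed by the truth, so ties favor decoys.

The objective of a query has the form $\Phi=\sum_{i\in I}\phi_i(x_i)$, where $x_i$ is row $i$. In the *blind run*, the algorithm interacts with the true environment, but the oracle minimizes over the decoys only. The real and blind runs agree until the truth strictly beats all decoys on some query. In the blind run, the posterior of the truth is a product $\prod_i\mu_i$, where $\mu_i$ is $\mu$ updated by the samples of row $i$.

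Fix $\rho\ge1$. Call row $i$ *$\xi$-imitable* if for every distribution $\nu'$ on $\Omega$ there is a distribution $\nu$ on $\Omega$ such that

- $\mathbb E_\nu[\phi]\le\mathbb E_{\nu'}[\phi]$ for every objective $\phi$ that the algorithm may place on the row, and
- $D^2(\nu,\bar\mu)\le\rho\,\big(D^2(\nu',\mu_i)+\xi\big)$.

Call a moment of the run *regular* if every row $i$ is $\xi_i$-imitable, with $\sum_i\xi_i\le k$.

**Lemma 4.2 (hiding).** Suppose that $\bar\mu(x)\ge e^{-\Lambda}$ for all $x\in\Omega$, where $\Lambda\ge1$. There is $n$ with $\log n=O(\rho\Lambda k)$ such that the following holds for every algorithm making at most $e^k/100$ calls. With probability at least $0.98$, the truth does not strictly beat all decoys on any query made at a regular moment of the blind run.

**Step 2: imitating a heavy tail.** Observing an outcome shifts the posterior toward large values of its probability. If the prior has a heavy enough tail, a few large values can reproduce the shift in the mean, with no larger second moment.

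**Lemma 4.3 (spikes).** Let $\Gamma=\{1,2,4,\dots,M\}$ and $L=|\Gamma|$, with $M\ge128L$. Let $\sigma(\tau)=\tau^{-2}$, and let $\sigma'$ satisfy $1/\tau\le\sigma'(\tau)\le4/\tau$ on $\Gamma$. Let $r\in[0,1]$, and let $\nu'$ be a nonnegative measure on $\Gamma$ with $\gamma:=D^2(\nu',\sigma')\le1/(1024L)$. Then some nonnegative measure $\nu$ on $\Gamma$ satisfies
$$\sum_\tau\tau\nu(\tau)=\sum_\tau\tau\nu'(\tau)+r,\qquad\sum_\tau\tau^2\nu(\tau)\le\sum_\tau\tau^2\nu'(\tau),\qquad D^2(\nu,\sigma)=O\big(L^2(\gamma+1/M)\big).$$

**Step 3: the construction.** Let $W$ be the largest power of two with $W\le|S|/6$, and let $L=\log_2W\ge12$. Contexts are uniform on a set of size $100T^2$.

The first layers form a deterministic binary tree with $W$ leaves. An *arm* is a leaf together with an action. Each arm leads at random to one of $W$ *outcome states*. Let $\chi_1,\dots,\chi_{W-1}\in\{\pm1\}^W$ be the nonconstant rows of the Sylvester–Hadamard matrix. Outcome $j$ leads to a chain of $H-L-2\ge H/2$ states, with reward $1$ per step if $\chi_1(j)=1$ and reward $0$ otherwise. All other rewards are zero. This uses at most $3W+2H\le|S|$ states, and the remaining states are unreachable.

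There is one row for each context and arm. A row is a vector $x\in\mathbb R^W$ with zero sum, and it gives outcome $j$ probability $(1+x_j)/W$. Put
$$u_j=e_j-\mathbf 1/W,\qquad\Gamma=\{1,2,4,\dots,W/2\},\qquad\alpha=\frac1{8W|A|},\qquad\eta=\frac{kW}T.$$
Define $\epsilon>0$ by $\alpha\epsilon^2=\eta/64$ in case (a), and by $\alpha\epsilon^2=\eta/(64\sqrt W)$ in case (b). The table gives the mass of each atom.

| Type | Row $x$ | Truth, $\mu(x)$ | Decoy, $\bar\mu(x)$ |
|---|---|---|---|
| signal | $\pm\epsilon\chi_1$ | $\alpha$ | $\alpha$ |
| pattern | $\pm\chi_1/2$ | $\eta/W$ | $\eta/16$ |
| pattern | $\pm\chi_i/2,\ i\ge2$ | $\eta/W$ | $\eta/(16W)$ |
| spike | $\tau u_j,\ \tau\in\Gamma,\ j\le W$ | $\eta/\tau^2$ | $\eta/\tau^2$ |
| flat | $0$ | the rest | the rest |

The condition on $T$ gives $\eta W\le1/72$ and $\epsilon<1/4$. So all rows are valid, and the flat row has mass at least $0.9$ under both distributions.

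Signals create the regret. Patterns give the truth more variance than the decoys in every coordinate. Spikes prevent the algorithm from exploiting the coordinate that it observed.

**Step 4: every row is imitable.**

**Lemma 4.4 (imitation).** For some $\rho=O(L^2)$, a row that has not been sampled is $0$-imitable, and a row sampled once is $(\eta/W)$-imitable. This holds for faithful algorithms in case (a), and for all oracle algorithms in case (b).

Since $T\eta/W=k$, every moment is regular as long as no context repeats. The algorithm then learns nothing about a new context, and loses $\Omega(H\epsilon)$ per episode.

## 5 Extension: First-Order Regret in Contextual Bandits

Consider a contextual bandit with losses in $[0,1]$. Let $L^\star$ be the expected total loss of the optimal policy. Using log loss, Foster and Krishnamurthy (2021) obtain the first-order bound $O(\sqrt{L^\star|A|\log|\mathcal F|}+|A|\log|\mathcal F|)$.

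**Theorem 5.1 (no first-order regret from least squares).** Let $k\ge1$ and $T\ge2^{18}k$. Consider any oracle algorithm that makes at most $e^k/100$ calls, with arbitrary points, labels and weights. There is a realizable two-armed instance with i.i.d. contexts and $\log|\mathcal F|=O(k\log^3T)$ in which $L^\star=O(\sqrt{kT})$ and the expected regret is $\Omega(\sqrt{kT})$.

On these instances the first-order bound is $\widetilde O(k^{3/4}T^{1/4})$. Here the choice of oracle changes the exponent of $T$.

## 6 Discussion

Least squares suffices for $\sqrt T$ regret in CMDPs with no reachability assumption, but it cannot attain the minimax rate. Our lower bounds concern reductions that must work for every function class. They do not exclude a better algorithm for a class with known structure.

**Tightness of our bounds.** For faithful algorithms with polynomially many calls, the regret caused by unknown dynamics is $\widetilde\Theta(H|S|\sqrt{|A|T\log|\mathcal P|})$. This holds in the range of Theorem 4.1, once $\log|\mathcal P|$ exceeds a sufficiently large multiple of $\log^4T$.

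Two gaps remain. Our polynomial-time variant is a factor of $\sqrt{|S|}$ above the optimal rate. For algorithms that invent labels, we only show that the exponent of $|S|$ lies between $3/4$ and $1$, compared with $1/2$ for log loss.

## Appendix A: Regret Analysis

### Step 1: Uniform convergence

**Proof of Lemma 3.1.** Fix $P\in\mathcal P$. At a step that plays $z$ under context $c$, put $\zeta=P^c(\cdot|z)-P^c_\star(\cdot|z)$. If the next state is $s'$, the excess squared loss of $P$ over $P_\star$ is
$$\ell=\|\zeta\|_2^2-2\big(\zeta(s')-\mathbb E[\zeta(s')]\big).$$
The range of $\zeta(s')$ has length at most $\sqrt2\|\zeta\|_2$. Hoeffding's lemma gives $\mathbb E\exp(-\ell/2+\|\zeta\|_2^2/4)\le1$, conditionally on the past.

Let $Y$ and $X$ be the sums of $\ell$ and of $\|\zeta\|_2^2$ over one episode. Condition on the earlier episodes. Then $\mathbb E e^{-Y/2+X/4}\le1$, and by Cauchy–Schwarz,
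$$\mathbb Ee^{-Y/4}\le\big(\mathbb Ee^{-X/4}\big)^{1/2}\le\exp\big(-\tfrac1{10}\mathbb E\min\{1,X\}\big).$$
The last inequality uses $e^{-x/4}\le1-\min\{1,x\}/5$.

Hence $\exp\sum_{i<t}\big(-Y_i/4+\frac1{10}\mathbb E_c\mathbb E_{\pi_i,P_\star}\min\{1,X\}\big)$ is a supermartingale. Apply Ville's inequality and a union bound over $\mathcal P$. The least square minimizer has $\sum_{i<t}Y_i\le0$. So with probability at least $1-\delta/3$, for all $t$,
$$\sum_{i<t}\mathbb E_c\mathbb E_{\pi_i,P_\star}\min\{1,X^P_t\}\le10\log(3|\mathcal P|/\delta),\qquad X^P_t=\sum_h\|\widehat P_t(\cdot|z_h)-P_\star(\cdot|z_h)\|_2^2.$$
The same proof applies to the rewards, with $X_t^F=\sum_h(\hat f_t-f_\star)^2(z_h)$ and $\mathcal F$ in place of $\mathcal P$.

On a true trajectory, $P_\star(\cdot|z_h)$ is supported on the true layer $S_{h+1}$. Therefore
$$\mathrm{TV}\big(\widehat P_t(\cdot|z_h),P_\star(\cdot|z_h)\big)=\sum_{s'\in S_{h+1}}\big(P_\star-\widehat P_t\big)_+(s'|z_h)\le\sqrt{|S_{h+1}|}\,\|\widehat P_t(\cdot|z_h)-P_\star(\cdot|z_h)\|_2.$$
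Cauchy–Schwarz over the layers gives $\sum_h\Delta_t(z_h)\le\sqrt{|S|X^P_t}+\sqrt{X^F_t/H}$. Also $X_t^F/H\le\min\{1,X_t^F\}$ and $b^\star_t\le2\Delta_t+1/(HT)$. Thus
$$\min\Big\{1,\sum_hb^\star_t(z_h)\Big\}^2\le12|S|\min\{1,X^P_t\}+12\min\{1,X^F_t\}+3/T^2.$$
Jensen's inequality and summation over $i<t$ give $\mathbb E_c[E_t]\le120\beta+3\le123\beta$. ∎

### Step 2: Comparing the models

**Lemma A.1 (clipped recursion).** Let $P$ be layered. Suppose that $Y:S\to(-\infty,1]$ satisfies $Y(s_H)=0$ and, for all other $s$,
$$Y(s)\le b(s,\pi(s))+\sum_{s'}P(s'|s,\pi(s))Y(s').$$
Then $Y(s_0)\le2g(\pi,P,b)$.

**Proof.** Unroll the inequality along a trajectory. Stop just before the step that would bring the accumulated bonus above $1$, and bound $Y$ there by $1$. A trajectory that is stopped contributes at most $2$. Any other trajectory contributes $\sum_hb(z_h)\le1$. Both contributions are at most $2\min\{1,\sum_hb(z_h)\}$. ∎

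**Proof of Lemma 3.2.** For item 1, let $Y(s)=|V^\pi_{\widehat M_t}(s)-V^\pi_{\mathcal M}(s)|/H$. By the Bellman equations, it satisfies the conditions of Lemma A.1 with $P_\star$ and $b^\star_t$.

For item 2, let $Y(s)$ be the total variation distance between the trajectories of $\pi$ from $s$ under the two dynamics. It satisfies the same conditions. The claim follows because $g$ is the expectation of a $[0,1]$-valued function of the trajectory.

For item 3, use backward induction over the layers of $\widehat P_t$, and let $Q^\star$ be the true optimal action values. If $b^\star_t(z)=1$, then $\widetilde Q(z)=H\ge Q^\star(z)$. Otherwise $Hb^\star_t(z)$ is at least the reward error plus $H$ times the TV error. So $\widetilde V\ge V^\star$ on the next layer implies $\widetilde Q(z)\ge Q^\star(z)$.

For item 4, apply Lemma A.1 with $\widehat P_t$ and $b_t$ to $Y=(\widetilde V-V^{\pi_t}_{\widehat M_t})/H$. ∎

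### Step 3: The regret of one round

**Proof of Lemma 3.3.** A pair is visited at most once, so $q(z|\pi,P)b(z)$ is the exposure to the vector that keeps only coordinate $z$ of $b$. Hence, for either penalty, item 2 of Lemma 3.2 and the Euclidean triangle inequality give
$$\Big|\sqrt{\psi_t(\widehat P_t,b)}-\sqrt{\psi_t(P_\star,b)}\Big|\le2\sqrt{E_t}.$$
Since $\psi_t(P_\star,b^\star_t)\le E_t$, it follows that
$$\psi_t(\widehat P_t,b^\star_t)\le9E_t,\qquad\psi_t(\widehat P_t,b_t)\ge\tfrac12\psi_t(P_\star,b_t)-4E_t.$$
By item 3 and the choice of $b_t$,
$$\frac{V^\star_{\mathcal M}}H\le\frac{U_t(b^\star_t)}H\le\frac{U_t(b_t)}H+\frac{13E_t}\lambda-\frac{\psi_t(P_\star,b_t)}{2\lambda}.$$
By items 4, 1 and 2,
$$\frac{U_t(b_t)}H\le\frac{V^{\pi_t}_{\mathcal M}}H+2g(\pi_t,P_\star,b_t)+6g(\pi_t,P_\star,b^\star_t).$$
Combining the last two displays proves the lemma. ∎

### Step 4: The potential argument

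**Proof of Lemma 3.4.** *Pairwise penalty.* Write $q_t(z)=q(z|\pi_t,P_\star)$ and $n_t(z)=1+\sum_{i\le t}q_i(z)^2$. By the AM–GM inequality,
$$g(\pi_t,P_\star,b'_t)\le\sum_zq_t(z)b'_t(z)\le\sum_{z:\,q_t(z)>0}\Big(\frac{\kappa|S|}4\frac{q_t(z)^2}{n_t(z)}+\frac{n_t(z)b'_t(z)^2}{\kappa|S|}\Big).$$
There are at most $|S|$ terms, since $\pi_t$ is deterministic. Each satisfies $n_t(z)b'_t(z)^2\le2+\psi_t(P_\star,b'_t)$. Finally, $\sum_tq_t(z)^2/n_t(z)\le\log(1+T)$ for each $z$.

*Joint penalty.* Index coordinates by $(z,j)$, with $0\le j\le J$. Define
$$x_t(z,j)=\mathbb I[b'_t(z)=2^{-j}],\qquad y_t(z,j)=x_t(z,j)\cdot\mathbb E_{\pi_t,P_\star}\left[\frac{\mathbb I[z\text{ is played}]\,b'_t(z)}{\max\{1,\sum_hb'_t(z_h)\}}\right].$$
Then $\langle y_t,x_t\rangle=g(\pi_t,P_\star,b'_t)$ and $\|y_t\|_2\le1$. The product $\langle y_i,x_t\rangle$ sums only over pairs with $b'_i(z)=b'_t(z)$. On each trajectory this sum is at most $1$, and at most $\sum_hb'_t(z_h)$. Hence
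$$0\le\langle y_i,x_t\rangle\le g(\pi_i,P_\star,b'_t).$$
Let $\Sigma_t=I/(|S||A|)+\sum_{i\le t}y_iy_i^\top$. Since $\|x_t\|_2^2=|S||A|$, we have $x_t^\top\Sigma_tx_t\le2+\psi_t(P_\star,b'_t)$. Moreover,
$$\langle y_t,x_t\rangle\le\frac\kappa4\,y_t^\top\Sigma_t^{-1}y_t+\frac1\kappa\,x_t^\top\Sigma_tx_t.$$
Finally, $y_t^\top\Sigma_t^{-1}y_t=1-\det\Sigma_{t-1}/\det\Sigma_t$. These terms sum to at most $\log(\det\Sigma_T/\det\Sigma_0)$, which is at most $d$ by the trace–determinant inequality. ∎

### Deriving the regret bound

**Proof of Theorem 3.5.** Fix a context and sum Lemma 3.3 over $t$. Apply Lemma 3.4 to $(b_t)$ with $\kappa=4\lambda$, which cancels the terms $\psi_t(P_\star,b_t)$. Apply it to $(b^\star_t)$ with $\kappa=\lambda$. This gives
$$\sum_{t=1}^T\big(V^\star_{\mathcal M}-V^{\pi_t}_{\mathcal M}\big)\le H\Big(4\lambda d+\frac{19}\lambda\sum_{t=1}^T(1+E_t)\Big).$$
On the event of Lemma 3.1, the expectation of the right side over the context is $O(H\sqrt{dT\beta})$. The map $c\mapsto\pi_t(c)$ is determined before $c_t$ is drawn. By Azuma's inequality, with probability at least $1-\delta/3$ the regret exceeds the context average of the left side by at most $H\sqrt{2T\log(3/\delta)}$. ∎

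## Appendix B: Lower Bound

We use two known facts.

- **KL and Hellinger** (Foster et al. 2021, Lemma A.10). If distributions satisfy $\nu\le e^\Lambda\mu$, then $\mathrm{KL}(\nu\|\mu)\le(2+\Lambda)D^2(\nu,\mu)$. Also $D^2(\nu,\mu)\le\mathrm{KL}(\nu\|\mu)$ always.
- **Feige's inequality** (Feige 2006, Theorem 1). If $X_i$ are independent and nonnegative with $\mathbb EX_i\le1$, then $\Pr[\sum_iX_i<\sum_i\mathbb EX_i+1]\ge1/13$.

### Step 1: Hiding

**Proof of Lemma 4.2.** Consider a query $\Phi$ at a regular moment, with posterior $\mu'=\prod_i\mu_i$. We define a threshold $v$ that the truth rarely beats and that a random decoy reaches with a probability that is not too small.

*The truth.* For $\theta\ge0$, the tilted distribution $\nu'\propto e^{-\theta\Phi}\mu'$ is a product. If possible, choose $\theta$ so that $\mathrm{KL}(\nu'\|\mu')=k$, and let $v=\mathbb E_{\nu'}\Phi$. Markov's inequality gives
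$$\Pr_{\mu'}[\Phi<v]\le e^{\theta v}\,\mathbb E_{\mu'}e^{-\theta\Phi}=e^{-k}.$$
If no such $\theta$ exists, let $\nu'$ be the limit as $\theta\to\infty$. It is a product with $\mathrm{KL}(\nu'\|\mu')\le k$, and $v=\mathbb E_{\nu'}\Phi$ is the minimum of $\Phi$ on the support of $\mu'$. In that case $\Pr_{\mu'}[\Phi<v]=0$.

By a union bound over the calls, the truth goes below one of these thresholds with probability at most $0.01$.

*One decoy.* Apply imitability to each factor $\nu'_i$. The resulting product $\nu$ has $\mathbb E_\nu\Phi\le v$ and
$$\mathrm{KL}(\nu\|\bar\mu^{\otimes I})\le(2+\Lambda)\rho\sum_i\big(\mathrm{KL}(\nu'_i\|\mu_i)+\xi_i\big)\le6\rho\Lambda k.$$
Let $i_0$ maximize $a_i=\mathbb E_{\nu_i}\phi_i-\min_\Omega\phi_i$. Replace $\nu_{i_0}$ by a point mass at a minimizer of $\phi_{i_0}$. This lowers the mean of $\Phi$ by $a_{i_0}$, and adds at most $\Lambda$ to the divergence.

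Under the new product, $\Phi\le v$ with probability at least $1/13$. This is trivial if $a_{i_0}=0$. Otherwise it is Feige's inequality for the variables $(\phi_i-\min\phi_i)/a_{i_0}$, $i\ne i_0$.

The data processing inequality for the event $\{\Phi\le v\}$ now gives
$$7\rho\Lambda k\ge\tfrac1{13}\log\frac1{\Pr_{\bar\mu^{\otimes I}}[\Phi\le v]}-\log2.$$
So an independent decoy satisfies $\Phi\le v$ with probability at least $p=e^{-104\rho\Lambda k}$.

*Adaptivity.* Let $n=\lceil p^{-4}\rceil$, and let $Q\le1/p$ be the maximal number of calls. Fix the truth, the contexts, the randomness of the observations and the coins of the algorithm.

Take any list of fewer than $Q$ decoy indices, and give those decoys to the algorithm as its first answers. This determines the next query and its threshold, independently of all unlisted decoys. Discard the list if it does not lead to a legal query at a regular moment. Otherwise, the probability that every unlisted decoy exceeds the threshold is at most $(1-p)^{n-Q}$.

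There are at most $n^Q$ lists, and the answers in the blind run always form one of them. Hence the probability that all decoys exceed some threshold of the blind run is at most
$$n^Qe^{-p(n-Q)}\le\exp\big(p^{-1}\log n-p^{-3}+1\big)\le0.01.$$
Outside the two bad events, on each query some decoy has objective at most $v$ and the truth has objective at least $v$. ∎

### Step 2: Spikes

**Proof of Lemma 4.3.** Let $\tau_0$ be the largest element of $\Gamma$ with $4\gamma\tau_0\le1$. Then $\tau_0\ge128L$ and $1/\tau_0\le8\gamma+1/M$. For $\tau\le\tau_0$ we have $|\sqrt{\nu'(\tau)}-\sqrt{\sigma'(\tau)}|\le1/(2\sqrt\tau)$, and so
$$\frac1{4\tau}\le\nu'(\tau)\le\frac7\tau.$$
Let $m=r+\sum_{\tau\le\tau_0}\tau(\nu'(\tau)-\sigma(\tau))$. This sum has at least eight terms and $\sum_\tau\tau\sigma(\tau)\le2$. Hence $0\le m\le8L$.

Let $\tau_1$ be the largest element of $\Gamma$ with $\tau_1\le\tau_0/(64L)$. Set $\nu=\sigma$ on $\tau\le\tau_0$ and $\nu=\nu'$ on $\tau>\tau_0$, and then add mass $m/\tau_1$ at $\tau_1$. The first moment is as required. For the second moment,
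$$\sum_{\tau\le\tau_0}\tau^2\nu(\tau)\le L+m\tau_1\le\frac{\tau_0}{128}+\frac{\tau_0}8\le\frac{\tau_0}4\le\tau_0^2\,\nu'(\tau_0).$$
Finally, using $\nu'\le2\sigma'+2(\sqrt{\nu'}-\sqrt{\sigma'})^2$,
$$D^2(\nu,\sigma)\le\frac m{\tau_1}+\sum_{\tau>\tau_0}\big(\nu'(\tau)+\sigma(\tau)\big)\le\frac{1024L^2+9}{\tau_0}+2\gamma.\qquad∎$$

### Steps 3 and 4: Imitation

By Cauchy–Schwarz, if $D^2(\nu,\mu)\le\gamma$ then every set $Z$ satisfies
$$\sum_{x\in Z}|\nu(x)-\mu(x)|\le2\sqrt{\mu(Z)\gamma}+\gamma.\tag{1}$$

**Observation B.1.** Suppose that $\bar\mu(0)\ge1/2$. To prove imitability up to a constant factor in $\rho$, it suffices to construct $\nu$ as a nonnegative measure on the nonzero atoms, with the required first and second moments.

**Proof.** Let $\gamma$ be the value of $D^2(\nu,\bar\mu)$ restricted to those atoms. If $\gamma\le1/16$, then by (1) the two total masses differ by at most $2\sqrt\gamma\le1/2$. So we can put the remaining mass at $0$. This changes no first or second moment, and adds at most $8\gamma$ to $D^2$. If $\gamma>1/16$, use $\nu'$ itself, for which $D^2(\nu',\bar\mu)\le2<32\gamma$. ∎

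**Proof of Lemma 4.4.** Up to a constant, an objective on a row is
$$\phi(x)=\sum_j\big(a_jx_j^2+a'_jx_j\big),\qquad a_j\ge0.$$
So it suffices to preserve the mean of each coordinate and not increase its second moment. For a faithful query, each unobserved outcome $j$ has label $0$, which forces $a'_j=2a_j$.

The prior has mean zero. Hence the posterior after observing outcome $o$ is $\mu'(x)=(1+x_o)\mu(x)$. For an unsampled row, $\mu'=\mu$. Fix $\nu'$ and let $\gamma=D^2(\nu',\mu')$.

*Large $\gamma$.* Suppose that $\gamma>\eta/(1024L)$. For a sampled row,
$$D^2(\mu',\mu)\le\sum_x\mu(x)\min\{x_o^2,|x_o|\}\le2\alpha\epsilon^2+\frac\eta2+2\eta+\frac{\eta L}W=O(\eta).$$
The four terms come from signals, patterns, spikes at $o$, and all other spikes. Also $D^2(\mu,\bar\mu)\le\|\mu-\bar\mu\|_1=O(\eta)$. Thus $\nu=\nu'$ has $D^2(\nu,\bar\mu)=O(\gamma+\eta)=O(L\gamma)$, whether or not the row was sampled.

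From now on assume $\gamma\le\eta/(1024L)$. We build $\nu$ on the nonzero atoms in four parts.

*(i) Signals and patterns.* Write $w=\nu'-\mu'$, with positive and negative parts $w_+$ and $w_-$. On signals and patterns, set
$$\nu(x)=\bar\mu(x)+w_+(x)+w_-(-x).$$
Let $\omega(x)=|\sqrt{\nu'(x)}-\sqrt{\mu'(x)}|$. On these atoms $\bar\mu$ is symmetric and $\mu'\le24\bar\mu$. Therefore $|w(\pm x)|\le10\sqrt{\bar\mu(x)}\,\omega(\pm x)+\omega(\pm x)^2$, and
$$0\le\sqrt{\nu(x)}-\sqrt{\bar\mu(x)}\le5\omega(x)+5\omega(-x).$$
So these atoms contribute at most $100\gamma$ to $D^2(\nu,\bar\mu)$.

Next consider second moments. The patterns have total mass between $3\eta/2$ and $2\eta$ under $\mu'$, and at most $\eta/4$ under $\bar\mu$. By (1), $\sum|w|\le\eta/8$ over the patterns. Their mass is thus at least $11\eta/8$ under $\nu'$, and at most $3\eta/8$ under $\nu$. Every pattern has $x_j^2=1/4$, so each second moment drops by at least $\eta/4$.

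By (1), the signals have mass at most $4\alpha+2\gamma$ under $\nu$. They contribute at most $4\alpha\epsilon^2+2\gamma\le\eta/8$ to each second moment. Summing over signals and patterns,
$$\sum_x\nu(x)x_j^2\le\sum_x\nu'(x)x_j^2-\eta/8\qquad\text{for every }j.\tag{2}$$

For the means, symmetry of $\bar\mu$ gives $\sum\nu(x)x=\sum w(x)x$ over these atoms. So the mean of $\nu$ falls short of that of $\nu'$ by $\sum\mu'(x)x$. This deficit is zero for an unsampled row. For a sampled row, the identity $\sum_i\chi_i(o)\chi_i=Wu_o$ shows that it equals
$$\frac\eta2\,u_o+2\alpha\epsilon^2\chi_1(o)\,\chi_1.\tag{3}$$

*(ii) Spikes at unobserved outcomes.* Keep $\nu=\nu'$ on these atoms. For an unsampled row they contribute at most $\gamma$ to the distance, and the construction is complete. For a sampled row they contribute at most $2\gamma+2\eta L/W$.

*(iii) Spikes at $o$.* Here $\bar\mu(\tau u_o)/\eta=\tau^{-2}$, and
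$$\mu'(\tau u_o)/\eta=\tau^{-2}(1+\tau-\tau/W)\in[1/\tau,2/\tau].$$
Since $W/2\ge128L$, we can apply Lemma 4.3 to $\tau\mapsto\nu'(\tau u_o)/\eta$ and multiply the result by $\eta$. Relative to $\nu'$, this adds $r\eta u_o$ to the mean, for any $r\in[0,1]$ of our choice. All these atoms are multiples of $u_o$, so no coordinate's second moment increases. They contribute $O(L^2(\gamma+\eta/W))$ to the distance.

*(iv) Repairing the mean.* In case (b), take $r=1/2$ and add mass $4\alpha\epsilon^2=\eta/(16\sqrt W)$ to the pattern $\chi_1(o)\chi_1/2$. This makes up the deficit (3) exactly. Each second moment grows by $\alpha\epsilon^2$, which is less than the slack in (2). That pattern already has mass at least $\eta/16$, so the square root of its mass changes by $O(\sqrt{\eta/W})$. All means now agree with those of $\nu'$, and no second moment is larger.

In case (a), we have $2\alpha\epsilon^2=\eta/32$. Take $r=\frac12+\frac1{32(1-1/W)}$. Then the mean of coordinate $o$ agrees with that of $\nu'$, and its second moment is no larger. The mean of each other coordinate differs by at most
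$$\frac\eta{32}+\frac\eta{32(W-1)}\le\frac\eta{16}.$$
By (2), $\mathbb E_\nu[x_j^2+2x_j]\le\mathbb E_{\nu'}[x_j^2+2x_j]$ for all $j\ne o$. So no faithful objective increases.

In both cases the distance on the nonzero atoms is $O(L^2(\gamma+\eta/W))$. Observation B.1 completes the proof. ∎

### Deriving the lower bound

**Proof of Theorem 4.1.** Every atom has $\bar\mu$-mass at least $T^{-2}$. Apply Lemma 4.2 with $\Lambda=2\log T$ and $\rho=O(L^2)$. This gives $\log|\mathcal P|=O(k\log^3T)$.

With probability at least $0.99$, no context repeats. Then at most $T$ rows are sampled, each once, and all moments are regular by Lemma 4.4. Hence the real and blind runs coincide with probability at least $0.97$.

Call an episode a *miss* if its context is new, the chosen arm has row $0$, and some other arm has row $+\epsilon\chi_1$. In the blind run, the rows of a new context still have their prior distribution when the arm is chosen. Such an episode is therefore a miss with probability at least
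$$0.9\,\big(1-(1-\alpha)^{W|A|-1}\big)\ge0.099.$$
The expected number of misses is at least $0.09T$ in the blind run, and hence at least $0.06T$ in the real run.

A miss costs at least $(H-L-2)\epsilon/2\ge H\epsilon/4$, and no episode has negative regret. So the expected regret is $\Omega(TH\epsilon)$, where
$$\epsilon=W\sqrt{\frac{|A|k}{8T}}\ \text{ in case (a)},\qquad\epsilon=W^{3/4}\sqrt{\frac{|A|k}{8T}}\ \text{ in case (b)}.$$
This is an average over the truth and the decoys, so it holds for some fixed choice of them. Since $W>|S|/12$, the theorem follows. ∎

## Appendix C: First-Order Regret

**Proof of Theorem 5.1.** Let $M$ be the least power of two with $M\ge\sqrt{26T/k}$. Let $\Gamma=\{1,2,4,\dots,M\}$ and $L=|\Gamma|$. The condition on $T$ gives $M\ge128L$.

Contexts are uniform on a set of size $100T^2$. For each context and arm, the row $x$ is the mean of a Bernoulli loss. Let $\mu=\bar\mu$ put mass $1/(4\tau^2)$ on $x=\tau/(2M)$ for each $\tau\in\Gamma$, and the rest on $0$. Then
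$$\tfrac14\le\Pr[x\ne0]\le\tfrac13,\qquad\mathbb Ex\le\frac1{4M},\qquad\mathbb Ex^2=\frac L{16M^2}.$$
We check imitability with $\rho=O(L^2)$. Let $\mu'$ be the posterior of a row, and let $\gamma=D^2(\nu',\mu')$.

- *An unsampled row is $0$-imitable.* Take $\nu=\nu'$.
- *After one loss equal to $0$, a row is $M^{-2}$-imitable.* Here $\mu'\propto(1-x)\mu$, so $D^2(\mu',\mu)\le\mathrm{Var}(x)/(1-\mathbb Ex)^2=O(L/M^2)$. Again take $\nu=\nu'$.
- *After one loss equal to $1$, a row is $M^{-1}$-imitable.* Here $\mu'\propto x\mu$, so $4\mu'(\tau/(2M))\in[2/\tau,4/\tau]$. If $4\gamma\le1/(1024L)$, apply Lemma 4.3 to $4\nu'$ with $r=0$, divide by $4$, and use Observation B.1. Otherwise take $\nu=\nu'$, for which $D^2(\nu,\bar\mu)\le2=O(L\gamma)$.

Lemma 4.2, with $\Lambda=O(\log T)$, gives a class with $\log|\mathcal F|=O(k\log^3T)$. Each of the following events has probability at least $0.99$, the last two by Markov's inequality:

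1. No context repeats.
2. In the blind run, at most $25T/M$ losses at new contexts equal $1$.
3. $L^\star\le25T/M=O(\sqrt{kT})$.

On the first two events, $\sum_i\xi_i\le26T/M^2\le k$ at all times. So with probability at least $0.95$, the real and blind runs coincide and the third event holds.

Call an episode a miss if its context is new, the chosen arm has a nonzero mean, and the other arm has mean zero. In the blind run, a new context gives a miss with probability at least $\frac14\cdot\frac23=\frac16$. The expected number of misses in the real run, counted only when the third event holds, is therefore at least $0.1T$.

The third event depends only on the instance. Hence some instance satisfies it and has at least $0.1T$ misses in expectation. Each miss costs at least $1/(2M)$, so the expected regret on that instance is $\Omega(T/M)=\Omega(\sqrt{kT})$. ∎
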